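# The Communication Cost of Local Non-Convexity in Decentralized Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies decentralized minimization of an $L$-smooth, $\mu$-strongly convex average of local functions that may be non-convex. The `Mudag` method of Ye, Luo, Zhou and Zhang uses $\widetilde O(\sqrt{\chi L/\mu})$ communication rounds, where $1/\chi$ is the spectral gap, whether or not the local functions are convex. This suggests that local convexity has no real effect on communication. We show that it has a polynomial effect, and we determine the exponent. Suppose the local functions have curvature at least $-\ell$ and their gradients lie within $\zeta$ of the global gradient. Up to logarithmic factors, the optimal number of rounds for accuracy $\epsilon$ is
$$\sqrt\chi\cdot\min\left\{\sqrt{\frac L\mu},\ \ \Big(1+\frac\ell\mu\Big)^{1/4}\frac{\zeta}{\sqrt{\mu\epsilon}},\ \ \frac{\zeta^2}{\mu\epsilon}\right\}.$$
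The lower bound holds for all randomized algorithms, with messages of any length and any finite number of local queries. The middle term is attained by a gossip algorithm built on unbiased estimates of proximal points.

**Keywords:** decentralized optimization, communication complexity, lower bounds, sums of non-convex functions, gradient dissimilarity

## 1. Introduction

We study a connected network of $m$ agents in which agent $i$ has a private function $f_i$ and exchanges messages with its neighbors. The goal is to solve
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex. Write $\kappa_g=L/\mu$, and let $1/\chi$ be the spectral gap of the gossip matrix.

There are two main ways to save communication in (1). The first imitates centralized accelerated gradient descent and needs about $\sqrt{\chi\kappa_g}$ rounds. The second lets agents solve local subproblems between rounds. Its cost depends on how much the agents disagree, and can be independent of $L$.

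Ye et al. (2023) asked whether efficient algorithms need each $f_i$ to be convex. Their method `Mudag` shows that the first approach does not. Three questions remain:

- Can `Mudag` be beaten by a polynomial factor on non-convex local functions when the agents' gradients are similar?
- Is there any polynomial separation between convex and non-convex local functions?
- If so, how does the cost grow with the amount of negative curvature?

This paper answers all three. Let every $f_i$ have curvature at least $-\ell$, let $\|\nabla f_i-\nabla f\|\le\zeta$, and put
$$\tau=1+\frac\ell\mu,\qquad S=\frac{\zeta}{\sqrt{\mu\epsilon}},\qquad \mathcal N=\min\big\{\sqrt{\kappa_g},\ \tau^{1/4}S,\ S^2\big\}.\tag{2}$$
Our contributions are the following.

1. We prove that every randomized algorithm needs $\widetilde\Omega(\sqrt\chi\,\mathcal N)$ rounds. The hard instance is unconstrained and its local functions are $L$-smooth, so it satisfies the assumptions of `Mudag`.
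2. We give a gossip algorithm that uses $O\big(\sqrt\chi\,(\tau^{1/4}S+\sqrt\tau\log(2S))\big)$ rounds, independently of $L$. Together with two simple methods for the other terms of $\mathcal N$, it matches the lower bound up to logarithms for all parameters.
3. We deduce that local convexity can reduce communication quadratically. At $S=\kappa_g^{1/4}$, convex local functions need $O(\sqrt\chi\,\kappa_g^{1/4})$ rounds. Non-convex ones with the same $L,\mu,\zeta$ need $\widetilde\Omega(\sqrt\chi\,\kappa_g^{1/2})$.

## 2. Related Work

We begin with bounds in terms of condition numbers. Scaman et al. (2017) proved the lower bound $\Omega(\sqrt{\chi\kappa_g}\log(1/\epsilon))$. Kovalev et al. (2020) gave a primal method that is optimal in terms of the local condition number. `Mudag` uses $O(\sqrt{\chi\kappa_g}\log(M\kappa_g/L)\log(1/\epsilon))$ rounds for $M$-smooth, possibly non-convex $f_i$. Kovalev et al. (2026) announced that the factor $\log(M/L)$ is necessary, and Yarmoshik and Klimenko (2026) proved an analogue for time-varying networks. These lower bounds use convex local functions.

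For convex Lipschitz local functions, the number of rounds can be independent of smoothness (Arjevani and Shamir, 2015; Scaman et al., 2018; Lan et al., 2020). In the strongly convex case it is of order $S$, with the Lipschitz constant in place of $\zeta$. Our case $\ell=0$ parallels this theory. The new content of this paper is the dependence on $\ell$.

Uniform gradient dissimilarity is a standard assumption in federated learning. Woodworth et al. (2020) used it to analyze local gradient descent. Hou et al. (2022) obtained error $(\zeta^2/\mu)e^{-\Omega(Q/\sqrt{\kappa_g})}$ after $Q$ rounds. Their lower bound, for a restricted class of algorithms, is smaller by a power of $\kappa_g$, so it does not cover the range $S\le\sqrt{\kappa_g}$ that matters here. Patel et al. (2024) showed that bounding the dissimilarity only at the optimum does not help. The results just quoted assume convex local functions.

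For convex sums of non-convex functions, the number of component gradient calls was studied by Allen-Zhu (2018), Zhou and Gu (2019), and, on networks, Liu and Low (2024). Those bounds do not restrict communication when local computation is free. Table 1 summarizes the comparison.

| Result | Rounds, without the network factor | Convex $f_i$ assumed? |
|---|---|---|
| Local gradient descent (Woodworth et al., 2020) | $\widetilde O(\sqrt{\kappa_g}\,S)$ | Yes |
| FedChain (Hou et al., 2022) | $\widetilde O(\sqrt{\kappa_g})$ | Yes |
| Lipschitz $f_i$ (Arjevani and Shamir, 2015; Lan et al., 2020) | $\Theta(S)$ | Yes |
| `Mudag` (Ye et al., 2023) | $\widetilde O(\sqrt{\kappa_g})$ | No |
| **Algorithm 2** (Theorem 4) | $O(\tau^{1/4}S+\sqrt\tau\log(2S))$ | **No** |
| **Lower bound** (Theorem 3) | $\widetilde\Omega(\min\{\sqrt{\kappa_g},\tau^{1/4}S,S^2\})$ | **No** |

*Table 1: Communication complexity for strongly convex problems.*

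Several of our tools are borrowed. The lower bound uses the odd–even splitting of a chain (Arjevani and Shamir, 2015), the shifted maximum of Nemirovski (1994), smoothing by infimal convolution (Guzmán and Nemirovski, 2015), and random rotations (Woodworth and Srebro, 2016).

The algorithm uses accelerated proximal points (Lin et al., 2015; see Cao et al., 2025, for networks), increasing penalties (Li et al., 2020), and the debiasing method of Rhee and Glynn (2015). The idea of accelerating with multilevel estimates of proximal points is due to Asi et al. (2021), who used it with stochastic gradients.

## 3. Preliminaries

A matrix $\mathbf x\in\mathbb R^{m\times d}$ has rows $x_i$, one per agent, with mean $\bar x$. We write $\Pi\mathbf x=\mathbf x-\mathbf 1\bar x$ and $\|\mathbf x\|_m^2=\frac1m\sum_i\|x_i\|^2$, with inner product $\langle\cdot,\cdot\rangle_m$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$.

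For $L\ge\mu>0$, $\ell\ge0$ and $\zeta>0$, the class $\mathcal F(L,\mu,\ell,\zeta)$ consists of the instances of (1) with the following properties:

- $f$ is $\mu$-strongly convex.
- Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.
- Each $f_i$ is $\ell$-weakly convex, that is, $f_i+\frac\ell2\|\cdot\|^2$ is convex.
- $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

The choice $\ell=0$ gives convex local functions, while $\ell=L$ imposes nothing beyond smoothness. We assume $S\ge1$. Otherwise an approximate stationary point of any single $f_i$ already solves the problem.

The gossip matrix $W$ is symmetric, and its off-diagonal support is the edge set of the network. It satisfies $0\preceq W\preceq I$ and $\ker(I-W)=\operatorname{span}(\mathbf 1)$. We set $\chi=1/(1-\lambda_2(W))$.

An *algorithm* alternates local phases with communication rounds. In a local phase, each agent adaptively queries values and gradients of its own function at arbitrary points. In a round, neighbors exchange arbitrary messages. The agents know the network and the parameters, and they share a random seed. In the lower bound, the output $\hat x$ may be any function of the seed and of everything seen by all agents.

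We use two known results. The first describes accelerated gossip (Liu and Morse, 2011; Ye et al., 2023, Proposition 1).

**Proposition 1.** *For $\rho\in(0,1)$ there is a polynomial $P$ of degree $O(\sqrt\chi\log(2/\rho))$ with $P(1)=1$ and $\|P(W)-\frac1m\mathbf 1\mathbf 1^\top\|_2\le\rho$.*

For $\rho<1/m$, all entries of $P(W)$ are positive. Hence the network has diameter $D=O(\sqrt\chi\log(2m))$.

The second result is Proposition 2 of Schmidt et al. (2011), specialized to exact proximal steps with gradient errors.

**Proposition 2.** *Let $\Phi=\Psi_1+\Psi_2$ have a minimizer $r_*$, where $\Psi_1$ is convex and differentiable and $\Psi_2$ is convex and $\beta$-smooth. Suppose that $w_0=r_0$ and*
$$\|\nabla\Psi_1(r_k)+\nabla\Psi_2(w_{k-1})+\beta(r_k-w_{k-1})\|\le\delta,\qquad w_k=r_k+\tfrac{k-1}{k+2}(r_k-r_{k-1}).$$
*Then*
$$\Phi(r_n)-\Phi(r_*)\le\frac{2\beta}{(n+1)^2}\Big(\|r_0-r_*\|+\frac{n(n+1)\delta}{\beta}\Big)^2.$$

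## 4. Optimal Communication with Non-Convex Local Functions

This section presents the algorithm that attains the term $\tau^{1/4}S$, explains the idea of the matching instance, and states the theorems.

### 4.1 Algorithms and Main Ideas

Put $\lambda=\ell+\mu$ and define
$$f_\lambda(y)=\min_x\Big\{f(x)+\frac\lambda2\|x-y\|^2\Big\},$$
with minimizer $\operatorname{prox}(y)$. The quadratic term makes every local function convex. Algorithm 1 uses this to approximate $\operatorname{prox}(\bar y)$ at a sequence of levels. Level $j$ costs $O(2^j\sqrt\chi)$ rounds and has error of order $2^{-j}\zeta/\lambda$.

> **Algorithm 1** `Levels`$(\mathbf y,J)$
>
> 1. Let $\phi_i(x)=f_i(x)+\frac\lambda2\|x-y_i\|^2$. Agent $i$ finds $z_i^0$ with $\|\nabla\phi_i(z_i^0)\|\le\zeta$.
> 2. For $j=1,\dots,J$:
>    - Set $\beta_j=4^j\lambda$, $n_j=\lceil12\cdot2^j\sqrt\chi\rceil$ and $\mathbf r_0=\mathbf w_0=\mathbf z^{j-1}$.
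>    - For $k=1,\dots,n_j$, agent $i$ finds $r_{k,i}$ with
>    $$\|\nabla\phi_i(r_{k,i})+\chi\beta_j\big(r_{k,i}-(W\mathbf w_{k-1})_i\big)\|\le2^{-j}\zeta/200,$$
>    and the agents set $\mathbf w_k=\mathbf r_k+\frac{k-1}{k+2}(\mathbf r_k-\mathbf r_{k-1})$.
>    - Set $\mathbf z^j=\mathbf r_{n_j}$.
> 3. Return $\mathbf z^0,\dots,\mathbf z^J$.

Accelerated descent on $f_\lambda$ takes about $\sqrt\tau$ steps. Making the bias of each step negligible would call for $2^j\approx S$, and hence about $\sqrt\tau S$ rounds in total. Algorithm 2 removes the bias by drawing a random level. It then only has to control the variance, for which $2^j\approx S/\tau^{1/4}$ is enough.

> **Algorithm 2** Multilevel decentralized proximal point method
>
> 1. Set $\gamma=1/\sqrt{2\tau}$ and $n=\lceil\gamma^{-1}\log(12S^2)\rceil$.
> 2. Agent $i$ finds $x_i$ with $\|\nabla f_i(x_i)\|\le\zeta$. Set $\mathbf x_0=\mathbf y_0=P(W)\mathbf x$, using Proposition 1 with $\rho=1/(6\tau)$.
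> 3. For $t=0,\dots,n-1$:
>    - Let $b=b_t$ be the least integer $b\ge6$ with $2^b\ge100\,S\tau^{-1/4}e^{-\gamma(n-1-t)/4}$.
>    - Draw a common $J\ge1$ with $\Pr(J=j)=2\cdot3^{-j}$, and run `Levels`$(\mathbf y_t,b+J)$.
>    - Set $\mathbf x_{t+1}=\mathbf z^b+\frac{3^J}2(\mathbf z^{b+J}-\mathbf z^{b+J-1})$.
>    - Set $\mathbf y_{t+1}=\mathbf x_{t+1}+\frac{1-\gamma}{1+\gamma}(\mathbf x_{t+1}-\mathbf x_t)$.
> 4. Output the last level $\hat{\mathbf x}$ of `Levels`$(\mathbf x_n,\lceil\log_2(4S)\rceil)$.

Every local problem above asks for an approximate stationary point of a smooth function that is bounded below. We solve it by gradient descent with a fixed deterministic rule. The number of local queries depends on $L$ and on the starting point, but not on $d$.

The hard instance has the same two scales. It is a chain of $T\approx\sqrt\tau$ blocks with $K$ links each. Two distant groups of agents own the odd and the even links.

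In the usual convex chain, all links carry tension at the optimum, which makes $\zeta$ large. Our links are stiff only where the coordinates fall towards zero, and a shifted maximum pulls on one block at a time. That maximum would reveal the start of the next block, so we subtract a *mask* that hides it. The mask makes the local functions non-convex. The links of both groups together compensate for its curvature, which keeps the average convex.

### 4.2 Main Results

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\chi\ge1$ and $\Gamma=C\log^3(e\min\{\tau,\mathcal N\})$, and suppose that $\mathcal N\ge16\Gamma$. For every $n_{\rm q}\ge1$, there are*

- *a network of $O(\sqrt\chi)$ agents with $1-\lambda_2(W)=1/\chi$, and*
- *a dimension $d=O(\mathcal N^6\log(\mathcal Nn_{\rm q}))$*

*such that the following holds. For every algorithm that makes at most $n_{\rm q}$ queries and uses at most $\sqrt\chi\,\mathcal N/(12\Gamma)$ rounds, some instance in $\mathcal F(L,\mu,\ell,\zeta)$ with $\|x^*\|^2\le4\epsilon/\mu$ satisfies*
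$$\Pr\big(f(\hat x)-f^*\ge2\epsilon\big)\ge\tfrac9{10}.$$

**Theorem 4.** *On every network and every instance in $\mathcal F(L,\mu,\ell,\zeta)$, Algorithm 2 satisfies $\mathbb E\big[\frac1m\sum_if(\hat x_i)\big]-f^*\le\epsilon$. Each of its rounds is one multiplication by $W$, and the expected number of rounds is*
$$O\Big(\sqrt\chi\,\big(\tau^{1/4}S+\sqrt\tau\log(2S)\big)\Big).$$

**Theorem 5.** *On every network of diameter $D$, a deterministic algorithm finds an $\epsilon$-solution of every instance in $\mathcal F(L,\mu,\ell,\zeta)$ in $O\big(D\min\{\sqrt{\kappa_g}\log(2S),\,S^2\}\big)$ rounds. Each message is one vector.*

**Remark 6 (tightness).** If $\mathcal N=\tau^{1/4}S$, then $\tau^{1/4}\le S$, and so $\sqrt\tau\le\mathcal N$. Theorems 4 and 5 therefore give $\widetilde O(\sqrt\chi\,\mathcal N)$ rounds in all cases.

Theorem 3 also applies to guarantees in expectation. Stop the algorithm at five times its expected number of rounds and ten times its expected number of queries. By Markov's inequality, it still has error below $2\epsilon$ with probability at least $1/5$.

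The optimal complexity is thus $\sqrt\chi\,\mathcal N$, up to factors polylogarithmic in $m$ and $S$.

**Remark 7 (when `Mudag` can be improved).** Let $\ell\le L$. Then $\mathcal N$ has order $\sqrt{\kappa_g}$ exactly when
$$\epsilon\lesssim\frac{\zeta^2}{L}\sqrt{1+\frac\ell\mu}.$$
In this range `Mudag` is optimal up to logarithms, even against algorithms with free local computation. The threshold is $\zeta^2/L$ for convex local functions and $\zeta^2/\sqrt{L\mu}$ for general smooth ones. At $\epsilon=\zeta^2/\sqrt{L\mu}$ we have $S=\kappa_g^{1/4}$, which gives the quadratic separation stated in Section 1.

**Remark 8 (no strong convexity).** Suppose that $f$ is only convex and $\|x^*\|\le R_0$. Apply Theorem 3 with $\mu=4\epsilon/R_0^2$, and apply the upper bounds after adding $\epsilon\|x\|^2/(2R_0^2)$ to each $f_i$. Up to logarithms, the complexity is
$$\sqrt\chi\,\min\left\{\sqrt{\frac{LR_0^2}\epsilon},\ \ \frac{\zeta R_0}\epsilon\Big(1+\frac{\ell R_0^2}\epsilon\Big)^{1/4},\ \ \frac{\zeta^2R_0^2}{\epsilon^2}\right\}.$$
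The best rate that holds uniformly in $L$ is therefore $\epsilon^{-1}$ for $\ell=0$, $\epsilon^{-5/4}$ for any fixed $\ell>0$, and $\epsilon^{-2}$ with no bound on $\ell$.

## 5. Analysis of the Lower Bound

This section builds the hard instance and proves Theorem 3. The lemmas are proved in Appendix B, and the upper bounds in Appendix C.

We first define the instance on a polytope. Fix integers $T,K\ge1$ and set
$$N=TK,\quad B=9T,\quad \omega=\log(1+B),\quad \alpha=1-\frac1\omega,\quad A=650\,\omega,\quad G=10^4\omega^{3/2}.$$
Note that $\omega>2$. For $p=(p_0,\dots,p_N)\in\mathbb R^{N+1}$, define the *heights* $\xi_j=p_j/K$ if $K$ divides $j$, and $\xi_j=p_j/\sqrt K$ otherwise. Let
$$\mathcal C=\{p:\ B\ge\xi_0\ge\xi_1\ge\dots\ge\xi_N\ge0\}.$$
Every $p\in\mathcal C$ satisfies $\|p\|^2\le3TK^2B^2=243\,TN^2=:R^2$.

Link $j$ joins coordinates $j-1$ and $j$. Block $t\in\{1,\dots,T\}$ consists of the links $j$ with $(t-1)K<j\le tK$. For $i\in\{1,2\}$, define the linear forms
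$$h_t=\xi_{tK},\qquad v_t=h_{t-1}-h_t,\qquad s_{t,i}=\sum_{\substack{j\text{ in block }t\\ j\equiv i\ (\mathrm{mod}\ 2)}}(\xi_{j-1}-\xi_j).$$
Thus $s_{t,1}+s_{t,2}=v_t$. Let $\psi(s,z)=s^2(1+z)^{-\alpha}$. On $\mathcal C$, define $g_0=0$ and, for $i\in\{1,2\}$,
$$g_i(p)=\max_{0\le t<T}(-h_t-3t)+A\sum_{t=1}^T\psi(s_{t,i},h_{t-1})-\sum_{t=1}^{T-1}\psi\big((v_t-1)_+,h_{t-1}\big).\tag{3}$$
We call the summands of the first sum, with their factor $A$, the *link terms*. The summands of the second sum are the *masks*.

The Lipschitz constant of $g_i$ is only polylogarithmic in $T$, and its negative curvature is small when $K$ is large.

**Lemma 9.** *On $\mathcal C$, each $g_i$ is $G$-Lipschitz and $g_i+10\|p\|^2/K^2$ is convex. If $T=1$, then $g_i$ is convex.*

Let $P_k$ set all coordinates after the $k$-th to zero. The next lemma says that $g_i$ gains nothing, to first order, from crossing a link of the other parity.

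**Lemma 10.** *Let $i\in\{1,2\}$ and $0\le k<N$ with $k\equiv i\pmod 2$. For $p\in\mathcal C$, we have $P_kp\in\mathcal C$ and*
$$g_i(P_kp)\le g_i(p)+2\|p-P_kp\|^2.$$

The main lemma shows that $g_1+g_2$ is convex in a robust sense, with the two functions evaluated at different points. This is what lets us smooth them separately.

**Lemma 11.** *Let $\mathcal D=\{(p,p')\in\mathcal C^2:\|p-p'\|\le\frac12\}$. The function $g_1(p)+g_2(p')+100\|p-p'\|^2$ is convex on $\mathcal D$. Moreover, on $\mathcal D$ we have $g_1(p)+g_2(p')\ge-2B$, and*
$$g_1(p)+g_2(p')\ge-6T\quad\text{if }p_N=p'_N=0.$$

We now pass to smooth functions on $\mathbb R^d$. Let $U$ have orthonormal columns $u_0,\dots,u_N\in\mathbb R^d$, and set
$$\Lambda=8G,\qquad \theta=\frac{T}{4\Lambda NR^2},\qquad \mu_0=\frac1{125N^2},\qquad \nu(x)=\sqrt{\|x\|^2+R^2}.$$
For $i\in\{0,1,2\}$, define
$$c(x,p)=\|x-Up\|^2+\theta\big(\nu(x)+\mathbf 1^\top p\big)^2,\qquad H_i(x)=\min_{p\in\mathcal C}\Big\{g_i(p)+\frac\Lambda2c(x,p)\Big\}.\tag{4}$$
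By Lemma 9, the objective in (4) is strongly convex in $p$, so it has a unique minimizer $\pi_i(x)$. Danskin's theorem gives
$$\nabla H_i(x)=\Lambda\big(x-U\pi_i(x)\big)+\Lambda\theta\Big(1+\frac{\mathbf 1^\top\pi_i(x)}{\nu(x)}\Big)x.\tag{5}$$
Split the agents into three sets $V_0,V_1,V_2$ of equal size. Each agent $a\in V_i$ receives $f_a=H_i+\frac{\mu_0}2\|\cdot\|^2$.

**Lemma 12.** *This instance belongs to $\mathcal F(17G,\mu_0,40/K^2,4G)$. If $T=1$, it belongs to $\mathcal F(17G,\mu_0,0,4G)$. It satisfies $f^*\le-4T$ and $\|x^*\|^2\le4T/\mu_0$.*

Call $x$ *$k$-blind* if $|\langle u_j,x\rangle|\le\theta\|x\|$ for all $j>k$.

**Lemma 13.** *Let $x$ be $k$-blind, where $0\le k<N$. If $i=0$, or if $i\in\{1,2\}$ and $k\equiv i\pmod2$, then $\pi_i(x)=P_k\pi_i(x)$. If $k\le N-2$, then $f(x)-f^*\ge2T$.*

We can now prove the lower bound.

**Proof of Theorem 3.**

*Parameters.* Let $n=\mathcal N/\Gamma\ge16$ and choose
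$$T=\min\Big\{\max\{1,\lfloor\sqrt\tau/100\rfloor\},\ \lfloor n\rfloor\Big\},\qquad K=\lfloor n/T\rfloor.$$
Then $n/2\le N\le n$ and $T\ge\min\{\sqrt\tau/200,\ n/2\}$. Also $\omega\le3\log(e\min\{\tau,\mathcal N\})$, so a large enough $C$ ensures $\Gamma\ge4000G^2$. We obtain
$$\frac{17G}{\mu_0}=2125\,GN^2\le\mathcal N^2\le\kappa_g,$$
$$\frac{(4G)^2}{\mu_0T}=\frac{2000G^2N^2}T\le\frac\Gamma2\max\Big\{\frac{200n^2}{\sqrt\tau},\,2n\Big\}\le\frac\Gamma2\max\Big\{\frac{200S^2}{\Gamma^2},\frac{2S^2}\Gamma\Big\}=S^2.$$
If $T\ge2$, we also have $40/(K^2\mu_0)=5000T^2\le\tau-1$.

By Lemma 12, the rescaled functions $\frac\epsilon Tf_a\big(\sqrt{\mu T/(\mu_0\epsilon)}\,x\big)$ form an instance in $\mathcal F(L,\mu,\ell,\zeta)$ with $\|x^*\|^2\le4\epsilon/\mu$. It is therefore enough to force error $2T$ before rescaling.

*Network.* If $\chi<9$, take a triangle with one agent in each $V_i$ and $W=I-\chi^{-1}(I-\frac13\mathbf 1\mathbf 1^\top)$.

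Otherwise take a path with $m=3\lfloor\sqrt\chi/3\rfloor$ agents, whose consecutive thirds are $V_1,V_0,V_2$. Its Laplacian $\mathbf L$ satisfies $\mathbf L\preceq4I$ and has smallest positive eigenvalue $\varrho=4\sin^2(\pi/2m)\ge4/\chi$. Set $W=I-\mathbf L/(\chi\varrho)$.

In both cases $W$ is a gossip matrix with gap $1/\chi$, and $\Delta:=\operatorname{dist}(V_1,V_2)\ge\sqrt\chi/3$. Since $N-4\ge n/4$, the algorithm uses at most $(N-4)\Delta$ rounds.

*Flow of information.* Write $V_{[j]}=V_1$ for odd $j$ and $V_{[j]}=V_2$ for even $j$. Define the level of agent $a$ after $q$ rounds by
$$k(a,q)=\max\Big(\{1\}\cup\big\{j\ge2:\ q\ge(j-2)\Delta+\operatorname{dist}(a,V_{[j]})\big\}\Big).$$
The levels have three properties.

1. If $a'$ equals $a$ or is adjacent to it, then $k(a,q+1)\ge k(a',q)$.
2. If $a\in V_i$ with $i\in\{1,2\}$, then $k(a,q)\equiv i\pmod2$. Indeed, if some $j\ge2$ of the other parity qualifies, then $q\ge(j-1)\Delta$, so $j+1$ qualifies too. On $V_2$, the value $j=2$ always qualifies.
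3. $k(a,q)\le2+q/\Delta\le N-2$.

Draw $U$ uniformly at random, independently of the seed. Consider a simulated run in which a query made at level $k$ is answered from (4) and (5), with the minimum restricted to $\{p\in\mathcal C:p=P_kp\}$. Such an answer depends only on the query and on $u_0,\dots,u_k$. By property 1 and induction, every simulated query of level $k$ is a function of the seed and $u_0,\dots,u_k$. By property 3, the same holds for the output, with $k=N-2$.

Given the seed and $u_0,\dots,u_k$, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By the spherical cap bound (Ball, 1997, Lemma 2.2), a point of level $k$ fails to be $k$-blind with probability at most $2Ne^{-(d-N)\theta^2/2}$. Take
$$d=N+\big\lceil2\theta^{-2}\log\big(20N(n_{\rm q}+1)\big)\big\rceil.$$
This has the stated order, because $\theta^{-2}=O(G^2N^6)=O(\mathcal N^6)$. With probability at least $9/10$, all simulated queries and the output are blind at their levels.

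On this event, property 2 and Lemma 13 show that every simulated answer is the true answer. The true run then coincides with the simulated run, and Lemma 13 gives $f(\hat x)-f^*\ge2T$. By averaging, some fixed $U$ has this property with probability at least $9/10$ over the seed. ∎

## 6. Conclusion

We determined, up to logarithmic factors, how the communication complexity of (1) depends on the negative curvature of the local functions under bounded gradient dissimilarity. Local non-convexity multiplies the cost by $(1+\ell/\mu)^{1/4}$, until the cost reaches either the rate of `Mudag` or $\sqrt\chi\,\zeta^2/(\mu\epsilon)$.

Our bounds do not settle the logarithmic factors. In particular, Theorem 3 does not capture the factor $\log(1/\epsilon)$ at very high accuracy. The savings over `Mudag` also require more local computation. We leave open the best trade-off between rounds and gradient calls, and whether a deterministic gossip algorithm can attain the exponent $1/4$.

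## Appendix A. Useful Lemmas

**Lemma 14.** *For every $p\in\mathbb R^{N+1}$ and $i\in\{1,2\}$,*
$$\sum_{t=0}^Th_t^2\le\frac{\|p\|^2}{K^2},\qquad\sum_{t=1}^Tv_t^2\le\frac{4\|p\|^2}{K^2},\qquad\sum_{t=1}^Ts_{t,i}^2\le4\|p\|^2.$$

**Proof.** The first two bounds follow from $h_t=p_{tK}/K$. Links of equal parity share no coordinate, so
$$s_{t,i}^2\le(K+1)\sum_{j=(t-1)K}^{tK}\xi_j^2\le2\sum_{j=(t-1)K}^{tK}p_j^2.$$
Each coordinate occurs in at most two of these sums. ∎

From now on, dots denote derivatives along a line.

**Lemma 15.** *Let $0\le s\le z\le B$, $Z=1+z$ and $E=Z^{-\alpha}\big(\dot s^2+(s\dot z/Z)^2\big)$. Then*
$$|\dot\psi|\le\frac{es}Z\big(2|\dot s|+|\dot z|\big)\qquad\text{and}\qquad\frac E{6\omega}\le\ddot\psi\le4E.$$

**Proof.** The first bound follows from $Z^{-\alpha}\le e/Z$ and $s\le Z$. With $q=s\dot z/Z$, differentiating twice gives
$$\ddot\psi=Z^{-\alpha}\big[2(\dot s-\alpha q)^2+\alpha(1-\alpha)q^2\big].$$
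The bracket is at most $4\dot s^2+(3\alpha^2+\alpha)q^2\le4(\dot s^2+q^2)$. For the lower bound, use $\alpha(1-\alpha)\ge1/(2\omega)$ and $\dot s^2+q^2\le2(\dot s-\alpha q)^2+3q^2$. ∎

Along any segment, a mask is $C^1$ and piecewise $C^2$, and it vanishes where $v_t\le1$. We may therefore check the convexity statements below through second derivatives.

## Appendix B. Proof of Lemmas in Section 5

### B.1 Proof of Lemma 9

On $\mathcal C$, the ratios $a_t=v_t/(1+h_{t-1})$ lie in $[0,1)$ and satisfy
$$\sum_ta_t^2\le\sum_ta_t\le\sum_t\log\frac{1+h_{t-1}}{1+h_t}\le\omega.$$
Both $s_{t,i}$ and $(v_t-1)_+$ lie in $[0,v_t]$. By Lemmas 14 and 15 and the Cauchy–Schwarz inequality, each of the two sums of $\psi$-terms in (3) has derivative at most $5e\sqrt\omega\,\|\dot p\|$ in absolute value. The maximum is $1$-Lipschitz. So $g_i$ has Lipschitz constant at most $1+5e(A+1)\sqrt\omega\le G$.

The maximum and the link terms are convex. The sum of the masks has second derivative at most
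$$4\sum_t(\dot v_t^2+\dot h_{t-1}^2)\le20\|\dot p\|^2/K^2.$$
When $T=1$, there are no masks. ∎

### B.2 Proof of Lemma 10

Truncation keeps the heights ordered, so $P_kp\in\mathcal C$. Let link $k+1$ lie in block $t$. Truncation preserves $h_0,\dots,h_{t-1}$ and sets $h_t,\dots,h_T$ to zero.

The only link whose drop $\xi_{j-1}-\xi_j$ can increase is $j=k+1$, and it does not occur in $s_{t,i}$. The link terms of later blocks become zero. Hence no link term of $g_i$ increases. If $t=T$, nothing else in (3) changes, and we are done.

Let $t<T$. Write $z=h_{t-1}$ and $w=h_t$ for the values at $p$, and note that $w\le\|p-P_kp\|$. Three parts of (3) can still change.

*Later masks.* They become zero. This increases $g_i$ by at most $\sum_{t'>t}v_{t'}^2\le w^2$.

*The maximum.* Let $a=\max_{t'<t}(-h_{t'}-3t')$, so that $a\ge3-z-3t$. The new maximum is $\max\{a,-3t\}$, and the old one is at least $\max\{a,-w-3t\}$. The increase is at most $w$, and there is no increase if $z\le3$.

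*The mask of block $t$.* It grows by $\psi((z-1)_+,z)-\psi((z-w-1)_+,z)\ge0$, and $g_i$ decreases by this amount. If $z>3$, the amount is at least
$$\frac{2(z-1)w-w^2}{1+z}\ge w-w^2.$$

Whether $z\le3$ or $z>3$, the total increase is at most $2w^2$. ∎

### B.3 Proof of Lemma 11

Fix a block $t$. Write $s,v,z$ for $s_{t,1},v_t,h_{t-1}$ at $p$, and $s',v',z'$ for $s_{t,2},v_t,h_{t-1}$ at $p'$. Let $Z,E$ and $Z',E'$ be the corresponding quantities of Lemma 15. Define
$$\delta_1=s+s'-v=s_{t,2}(p'-p),\qquad\delta_2=s+s'-v'=s_{t,1}(p-p'),\qquad\delta_3=z-z'.$$
On $\mathcal D$, Lemma 14 gives $|\delta_1|,|\delta_2|,|\delta_3|\le1$. Therefore
$$(v-1)_+\le s+s',\qquad(v'-1)_+\le s+s',\qquad\tfrac12\le Z'/Z\le2.\tag{6}$$

*Convexity.* Along a segment in $\mathcal D$, we have
$$\dot v=\dot s+\dot s'-\dot\delta_1,\qquad\frac{(s+s')\dot z}Z=\frac{s\dot z}Z+\frac{Z'}Z\cdot\frac{s'\dot z'}{Z'}+\frac{s'}Z\dot\delta_3.$$
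Also $s'/Z\le2$ and $Z^{-\alpha}\le\min\{1,2Z'^{-\alpha}\}$. By Lemma 15 and (6), the second derivative of the mask at $p$ is at most
$$4Z^{-\alpha}\Big(\dot v^2+\frac{(s+s')^2\dot z^2}{Z^2}\Big)\le12E+96E'+12\dot\delta_1^2+48\dot\delta_3^2.$$
The symmetric bound holds at $p'$. The two masks together thus have second derivative at most
$$108(E+E')+12\dot\delta_1^2+12\dot\delta_2^2+96\dot\delta_3^2.$$
The two link terms of the block have second derivative at least $\frac A{6\omega}(E+E')\ge108(E+E')$. By Lemma 14, the remaining terms sum over $t$ to at most $192\|\dot p-\dot p'\|^2$. This is covered by the second derivative of $100\|p-p'\|^2$. The two maxima are convex, so the first claim follows.

*Values.* By (6), $\psi((v-1)_+,z)\le2\psi(s,z)+4\psi(s',z')$, and symmetrically at $p'$. Since $A\ge6$, every block satisfies
$$A\psi(s,z)+A\psi(s',z')\ge\psi((v-1)_+,z)+\psi((v'-1)_+,z').\tag{7}$$
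Each maximum is at least $-B$. Hence $g_1(p)+g_2(p')\ge-2B$.

Now let $p_N=p'_N=0$, and consider block $T$, which has no mask. There $v=z$ and $v'=z'$. Since $(z-1)_+^2/(1+z)\ge z-3$, inequality (7) shows that its two link terms add up to at least $z+z'-6$. The two maxima add up to at least $-z-z'-6(T-1)$. By (7), every other block contributes a nonnegative amount. The total is at least $-6T$. ∎

### B.4 Proof of Lemma 12

We use three facts: $0\le\mathbf 1^\top p\le\sqrt{N+1}\,R$ on $\mathcal C$; $\theta(1+\sqrt{N+1})\le1$; and both terms of $c$ are jointly convex on $\mathbb R^d\times\mathcal C$.

*Dissimilarity.* The function $c(x,\cdot)$ is $2$-strongly convex and is minimized over $\mathcal C$ at $\pi_0$. Comparing $\pi_i$ with $\pi_0$ in (4) gives
$$\tfrac\Lambda2\|\pi_i-\pi_0\|^2\le g_i(\pi_0)-g_i(\pi_i)\le G\|\pi_i-\pi_0\|.$$
Thus $\|\pi_i-\pi_0\|\le1/4$, and
$$(\pi_1(x),\pi_2(x))\in\mathcal D\quad\text{for every }x.\tag{8}$$
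By (5), the vectors $e_i=\nabla H_i-\nabla H_0$ have norm at most $2\Lambda/4=4G$. Each $\nabla f_a-\nabla f$ equals $-\frac13(e_1+e_2)$, $\frac23e_1-\frac13e_2$ or $\frac23e_2-\frac13e_1$. Its norm is therefore at most $4G$.

*Weak convexity.* The quadratic form
$$\tfrac\Lambda2\|x-Up\|^2+\tfrac{20}{K^2}\|x\|^2-\tfrac{10}{K^2}\|p\|^2$$
is nonnegative, because $\|p\|^2\le2\|x\|^2+2\|x-Up\|^2$. Hence it is convex. By Lemma 9, $g_i(p)+\frac\Lambda2c(x,p)+\frac{20}{K^2}\|x\|^2$ is jointly convex. Minimizing over $p$ shows that $H_i$ is $40/K^2$-weakly convex. If $i=0$ or $T=1$, then $g_i$ is convex, and so is $H_i$.

*Smoothness.* Since $\nabla^2\nu\preceq I/R$, the Hessian of $\frac\Lambda2c(\cdot,p)$ is at most $2\Lambda I$. So $H_i-\Lambda\|\cdot\|^2$ is a minimum of concave functions and is concave. Together with weak convexity, this makes $H_i$ $2\Lambda$-smooth. Each $f_a$ is then $17G$-smooth.

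*Strong convexity.* By (8), $H_1(x)+H_2(x)$ is the minimum over $(p,p')\in\mathcal D$ of
$$g_1(p)+g_2(p')+\frac\Lambda4\|p-p'\|^2+\Lambda\Big\|x-U\frac{p+p'}2\Big\|^2+\frac{\Lambda\theta}2\Big[(\nu(x)+\mathbf 1^\top p)^2+(\nu(x)+\mathbf 1^\top p')^2\Big].$$
By Lemma 11 and $\Lambda/4\ge100$, this expression is jointly convex on $\mathbb R^d\times\mathcal D$. Hence $H_1+H_2$ is convex, and $f=\frac13(H_0+H_1+H_2)+\frac{\mu_0}2\|\cdot\|^2$ is $\mu_0$-strongly convex.

*The minimum.* Let $p^\circ$ have all heights equal to $B$. Then $g_1(p^\circ)=g_2(p^\circ)=-B$, and
$$\tfrac\Lambda2c(Up^\circ,p^\circ)\le\tfrac\Lambda2\theta\cdot8NR^2=T,\qquad\tfrac{\mu_0}2\|Up^\circ\|^2\le T.$$
So $f^*\le-\frac23B+2T=-4T$. Finally, (8) and Lemma 11 give $f(x)\ge-6T+\frac{\mu_0}2\|x\|^2$ for all $x$. It follows that $\|x^*\|^2\le4T/\mu_0$. ∎

### B.5 Proof of Lemma 13

Let $p\in\mathcal C$ and $q=p-P_kp$. The entries of $q$ are nonnegative and $x$ is $k$-blind, so
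$$c(x,p)-c(x,P_kp)\ge\|q\|^2-2\langle x,Uq\rangle+2\theta\nu(x)\mathbf 1^\top q\ge\|q\|^2.$$
For the stated values of $i$, Lemma 10 (or $g_0=0$) shows that truncation lowers the objective in (4) by at least $(\Lambda/2-2)\|q\|^2$. Thus $q=0$ at the minimizer.

If $k\le N-2$, then $x$ is both $(N-2)$-blind and $(N-1)$-blind. These indices have opposite parities, so the last coordinates of $\pi_1(x)$ and $\pi_2(x)$ both vanish. By (8), Lemma 11 and $c\ge0$, we get $f(x)\ge-2T\ge f^*+2T$. ∎

## Appendix C. Convergence Analysis of the Algorithms

We first analyze Algorithm 1. Its levels $\mathbf z^0,\mathbf z^1,\dots$ are deterministic functions of $\mathbf y$.

**Lemma 16.** *Let $\sigma=\zeta+\lambda\|\Pi\mathbf y\|_m$. Computing levels $0,\dots,j$ takes at most $25\cdot2^j\sqrt\chi$ rounds, and*
$$\|\mathbf z^j-\mathbf 1\operatorname{prox}(\bar y)\|_m\le\frac{2\sigma}{2^j\lambda}\quad(j\ge0),\qquad\frac1m\sum_if(z_i^j)\le f_\lambda(\bar y)+\frac{\sigma^2}{4^j\lambda}\quad(j\ge1).$$

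**Proof.** The round count follows from $n_j\le12.5\cdot2^j\sqrt\chi$.

Let $\phi=\frac1m\sum_i\phi_i$. It equals $f+\frac\lambda2\|\cdot-\bar y\|^2$ plus a constant, so it is $\lambda$-strongly convex with minimizer $p=\operatorname{prox}(\bar y)$. Each $\phi_i$ is strongly convex. The function $\phi_i-\phi$ is Lipschitz with constant $\zeta+\lambda\|y_i-\bar y\|$, and the root mean square of these constants is at most $\sigma$. In particular, the root mean square of $\|\nabla\phi(z_i^0)\|$ is at most $2\sigma$. This proves the claim for $j=0$.

For $j\ge1$, define
$$\Phi_j(\mathbf z)=\frac1m\sum_i\phi_i(z_i)+\frac{\chi\beta_j}2\langle\mathbf z,(I-W)\mathbf z\rangle_m.$$
The penalty is $\chi\beta_j$-smooth and at least $\frac{\beta_j}2\|\Pi\mathbf z\|_m^2$. Since $\sum_i(\phi_i-\phi)(\bar z)=0$, we have
$$\Phi_j(\mathbf z)\ge\frac1m\sum_i\phi(z_i)-\sigma\|\Pi\mathbf z\|_m+\frac{\beta_j}2\|\Pi\mathbf z\|_m^2\ge\frac1m\sum_i\phi(z_i)-\frac{\sigma^2}{2\beta_j}.$$
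Also $\min\Phi_j\le\phi(p)$. Therefore
$$\frac\lambda2\|\mathbf z-\mathbf 1p\|_m^2\le\frac1m\sum_i\phi(z_i)-\phi(p)\le\Phi_j(\mathbf z)-\min\Phi_j+\frac{\sigma^2}{2\beta_j}.\tag{9}$$

Put $\eta=2^{-j}\sigma/\lambda$. By (9), the minimizer of $\Phi_j$ is within $\eta$ of $\mathbf 1p$. By induction, it is within $5\eta$ of $\mathbf z^{j-1}$. Level $j$ runs the iteration of Proposition 2 on $\Phi_j$ with $\beta=\chi\beta_j$ and $\delta=2^{-j}\zeta/200$. These values satisfy $n_j(n_j+1)\delta/\beta\le\eta$. Hence
$$\Phi_j(\mathbf z^j)-\min\Phi_j\le\frac{2\chi\beta_j(6\eta)^2}{n_j^2}\le\frac{\sigma^2}{2\beta_j}.$$
Substituting this into (9) proves both claims. ∎

The next lemma shows that the random level removes the bias. Write $\mathbb E_t$ for expectation given the history before step $t$, and let $\sigma_t=\zeta+\lambda\|\Pi\mathbf y_t\|_m$.

**Lemma 17.** *Step $t$ of Algorithm 2 takes at most $100\cdot2^{b_t}\sqrt\chi$ rounds in expectation, and*
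$$\mathbb E_t\,\mathbf x_{t+1}=\mathbf 1\operatorname{prox}(\bar y_t),\qquad\mathbb E\|\mathbf x_{t+1}-\mathbf 1\operatorname{prox}(\bar y_t)\|_m^2\le\frac{400\zeta^2}{4^{b_t}\lambda^2}.$$
*Moreover, $\lambda^2\,\mathbb E\|\Pi\mathbf x_t\|_m^2\le\zeta^2/9$ for all $0\le t\le n$.*

**Proof.** The round count follows from $\mathbb E\,2^J=4$. The conditional mean of $\mathbf x_{t+1}$ is the telescoping series $\mathbf z^b+\sum_{j\ge1}(\mathbf z^{b+j}-\mathbf z^{b+j-1})$. By Lemma 16, it converges absolutely to $\mathbf 1\operatorname{prox}(\bar y_t)$.

Let $\eta=2\sigma_t/(2^b\lambda)$. Then $\|\mathbf z^{b+j}-\mathbf z^{b+j-1}\|_m\le3\cdot2^{-j}\eta$. The random correction thus has second moment at most $\sum_{j\ge1}\frac{3^j}2\cdot9\cdot4^{-j}\eta^2=13.5\,\eta^2$. It follows that
$$\big(\mathbb E_t\|\mathbf x_{t+1}-\mathbf 1\operatorname{prox}(\bar y_t)\|_m^2\big)^{1/2}\le5\eta=\frac{10\sigma_t}{2^{b_t}\lambda}.\tag{10}$$

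The initial local points satisfy $\|\nabla f(x_i)\|\le2\zeta$. Hence
$$\|x_i-x^*\|\le2\zeta/\mu,\qquad f(x_i)-f^*\le2\zeta^2/\mu.\tag{11}$$
Since $\lambda=\mu\tau$, the initial mixing gives $\lambda\|\Pi\mathbf x_0\|_m\le\zeta/3$.

Suppose the consensus bound holds up to time $t$. We have $\|\Pi\mathbf y_t\|_m\le2\|\Pi\mathbf x_t\|_m+\|\Pi\mathbf x_{t-1}\|_m$, with $\mathbf x_{-1}=\mathbf x_0$. Minkowski's inequality then gives $\mathbb E\sigma_t^2\le4\zeta^2$, and (10) yields the variance bound. Since $20/2^{b_t}\le1/3$, the consensus bound also holds at time $t+1$. ∎

**Proof of Theorem 4.** The envelope $f_\lambda$ is $\lambda$-smooth and strongly convex with modulus $\lambda\mu/(\lambda+\mu)\ge\mu/2$. It has minimizer $x^*$, minimum $f^*$ and gradient $\lambda(y-\operatorname{prox}(y))$. Note that $\gamma^2=\mu/(2\lambda)$.

We use the standard potential for Nesterov's method (Nesterov, 2018):
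$$\bar v_0=\bar x_0,\qquad\bar v_{t+1}=\bar x_t+\frac{\bar x_{t+1}-\bar x_t}\gamma,\qquad \mathcal V_t=f_\lambda(\bar x_t)-f^*+\frac\mu4\|\bar v_t-x^*\|^2.$$
Then $\bar y_t=(\bar x_t+\gamma\bar v_t)/(1+\gamma)$. With $g=\nabla f_\lambda(\bar y_t)$, an exact step would produce
$$x^+=\bar y_t-\frac g\lambda,\qquad v^+=(1-\gamma)\bar v_t+\gamma\bar y_t-\frac g{\gamma\lambda}.$$
Put $X=\langle g,(1-\gamma)\bar x_t+\gamma x^*-\bar y_t\rangle$. Smoothness, expansion of the square, and strong convexity give, respectively,
$$\begin{aligned}
f_\lambda(x^+)&\le f_\lambda(\bar y_t)-\frac{\|g\|^2}{2\lambda},\\
\frac\mu4\|v^+-x^*\|^2&\le(1-\gamma)\frac\mu4\|\bar v_t-x^*\|^2+\frac{\gamma\mu}4\|\bar y_t-x^*\|^2+X+\frac{\|g\|^2}{2\lambda},\\
f_\lambda(\bar y_t)+X+\frac{\gamma\mu}4\|\bar y_t-x^*\|^2&\le(1-\gamma)f_\lambda(\bar x_t)+\gamma f^*.
\end{aligned}$$
Adding these shows that the potential at $(x^+,v^+)$ is at most $(1-\gamma)\mathcal V_t$.

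The actual step is $\bar x_{t+1}=x^++\varepsilon_t$ and $\bar v_{t+1}=v^++\varepsilon_t/\gamma$, where $\mathbb E_t\varepsilon_t=0$ by Lemma 17. In conditional expectation, the noise adds at most $\frac\lambda2\mathbb E_t\|\varepsilon_t\|^2$ to each of the two parts of the potential. Therefore
$$\mathbb E\mathcal V_{t+1}\le(1-\gamma)\mathbb E\mathcal V_t+\frac{400\zeta^2}{4^{b_t}\lambda}\le e^{-\gamma}\,\mathbb E\mathcal V_t+\frac{\epsilon}{25\sqrt\tau}\,e^{\gamma(n-1-t)/2}.$$
By (11) and convexity, $\mathcal V_0\le3\zeta^2/\mu=3S^2\epsilon$. Since $\sum_{k\ge0}e^{-\gamma k/2}\le3/\gamma$, we get
$$\mathbb E\mathcal V_n\le\frac\epsilon4+\frac{3\sqrt2}{25}\epsilon\le\frac\epsilon2.$$
By Lemmas 16 and 17, the final call adds at most $4\zeta^2/(16S^2\lambda)\le\epsilon/4$ to the expected error. This proves the accuracy claim.

It remains to count rounds. We have
$$\sum_{t<n}2^{b_t}\le64n+200\,S\tau^{-1/4}\Big(1+\frac4\gamma\Big)=O\big(\sqrt\tau\log(2S)+\tau^{1/4}S\big).$$
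The initial mixing takes $O(\sqrt\chi\log(2\tau))$ rounds, and the final call takes $O(\sqrt\chi\,S)$. ∎

**Proof of Theorem 5.** Using a shortest-path tree, agent 1 can obtain $\nabla f$ at any point in $2D$ rounds. It starts from a point $x_1$ with $\|\nabla f_1(x_1)\|\le\zeta$, which satisfies (11). From there, Nesterov's method needs $O(\sqrt{\kappa_g}\log(2S))$ gradients of $f$. This gives the first bound.

For the second bound, we use a proximal extragradient step in the style of Solodov and Svaiter (1999). At step $t\ge1$, agent 1 finds, without communication, a point $w_t$ with
$$\Big\|\nabla f_1(w_t)+\frac{\mu t}2(w_t-x_t)\Big\|\le\zeta.$$
It then obtains $\nabla f(w_t)$ and lets $x_{t+1}$ minimize
$$q_t(x)=f(w_t)+\langle\nabla f(w_t),x-w_t\rangle+\frac\mu2\|x-w_t\|^2+\frac{\mu t}4\|x-x_t\|^2.$$
Since $\|\nabla q_t(w_t)\|\le2\zeta$, we have $\min q_t\ge f(w_t)-4\zeta^2/(\mu t)$. Let $D_t=\|x_t-x^*\|^2$. Strong convexity of $f$ gives
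$$\min q_t+\frac{\mu(t+2)}4D_{t+1}=q_t(x^*)\le f^*+\frac{\mu t}4D_t.$$
Combining these two inequalities and multiplying by $t+1$ yields
$$(t+1)\big(f(w_t)-f^*\big)\le\frac\mu4\big[t(t+1)D_t-(t+1)(t+2)D_{t+1}\big]+\frac{8\zeta^2}\mu.$$
Sum over $t=1,\dots,n$ and use $D_1\le4\zeta^2/\mu^2$. The average of the points $w_t$ with weights $t+1$ then has error at most $20\zeta^2/(\mu n)$. Agent 1 takes $n=\lceil20S^2\rceil$ and broadcasts this average. ∎
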